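# When Does Bellman's Principle Hold for Stochastic Recursive Control of McKean–Vlasov Type?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a controlled McKean–Vlasov equation driven by a common noise only. The cost is given by a scalar backward stochastic differential equation (BSDE) whose generator $f$ depends on the law $\nu$ of its solution $(Y,Z)$. The coefficients are Lipschitz and time-homogeneous, the control set is compact, and controls are adapted to the common noise. We determine the generators for which the dynamic programming principle (DPP), at deterministic times, holds for all forward dynamics and terminal costs. Either $f$ does not depend on $\nu$, or
$$f=ay+\ell(\mu,u)+h(y,z,\nu),\qquad \int h(y,z,\nu)\,\nu(dy,dz)=0\ \text{ for every }\nu .$$
In particular, the DPP and the Hamilton–Jacobi–Bellman (HJB) characterization stated by Zhang for this model fail in general. For an arbitrary Lipschitz generator, we also prove that restarting the problem along partitions of vanishing mesh gives a convergent scheme. The limit is the unique Lipschitz viscosity solution of an HJB equation whose Hamiltonian is minimized over mixed controls. If $f$ does not depend on the law of $Z$, this is Zhang's equation, and the convergence has the sharp order $1/2$.

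**AMS subject classifications:** 93E20, 60H10, 49L20, 49L25.

**Key words:** Dynamic programming principle, mean-field BSDE, backward semigroup, Hamilton–Jacobi–Bellman equation, Wasserstein space, viscosity solutions.

## 1 Introduction

Bellman's principle has been extended beyond classical stochastic control in two directions that concern us here. Peng [15, 16] treated recursive costs, defined by BSDEs, by means of backward semigroups. For McKean–Vlasov dynamics, the principle is recovered by taking the conditional law of the state as the new state; see Pham and Wei [17] and Djete, Possamaï and Tan [9].

Mean-field BSDEs were introduced by Buckdahn, Djehiche, Li and Peng [5]. Buckdahn, Li and Peng [7] proved a comparison theorem for them, showed that comparison may fail when the law of $Z$ enters, and obtained a DPP without control by freezing the mean-field term along a reference solution. Control problems for forward-backward systems are often time-inconsistent; see Wang, Yong and Zhou [21]. For linear mean-field forward-backward systems with convex costs, Huang [12] recently gave a criterion for the flow property of the optimal system.

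Zhang [24] combined the two directions. In that model the forward equation involves the *conditional* law of the state given the noise, while the generator involves the *unconditional* law of $(Y,Z)$. A DPP is stated in [24, Lemma 2.32], and an HJB equation, in which the law of $(Y,Z)$ has become a Dirac mass, in [24, Theorem 3.6]. However, restarting the problem replaces the law of $(Y,Z)$ by a conditional law, and this can change the cost. Example 2.5 shows that both statements can fail.

This paper answers the two questions that then arise. For which generators is the DPP true? And what does the HJB equation describe when it is not? Throughout, the data are Lipschitz and time-homogeneous, and the controls are adapted to the common noise with values in a compact set. The main points are the following.

- **The classification (Theorem 4.1).** The DPP holds for all dynamics and terminal costs in exactly two cases. In the first, the law of $(Y,Z)$ is absent. In the second, the cost is an expectation discounted at a constant rate, and the law enters only through a transfer of mean zero between scenarios. The generator may depend jointly on the state law, the control, $(y,z)$ and $\nu$. No smoothness, convexity or monotonicity is assumed.

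- **The meaning of the HJB equation (Theorem 3.4, Corollary 3.5).** We restart the problem at the points of a partition, in the spirit of Yong [23]. The resulting values converge for every generator. If the generator does not involve the law of $Z$, the limit solves the equation of [24]. In general the controller can use the noise to shape the law of $Z$, and the Hamiltonian must be minimized over mixed controls.

- **Convergence without comparison.** The one-step operator need not be monotone. Its defect at a test function is nevertheless $O(\tau^{5/4})$, which suffices for the method of Barles and Souganidis [1]; for other nonmonotone variants of that method, see [2, 22]. We reduce to finite dimensions through empirical measures, following Gangbo, Mayorga and Święch [11] and Święch and Wessels [20].

- **A rigidity lemma (Lemma 4.5).** Kupper and Schachermayer [13] and Bensaid, Dumitrescu, Matoussi and Sabbagh [3] classify time-consistent evaluations that are law-invariant. We cannot assume law invariance. We show that a single indifference between two nearby lotteries, valid however they are resolved, already forces a Lipschitz generator to be affine on their range.

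Classical BSDE generators are determined by the values they produce [4, 18]. The second case of Theorem 4.1 is exactly the way this uniqueness fails when one generator is classical and the other is of mean-field type. To our knowledge, neither the classification nor the restart limit has been considered before.

Section 2 formulates the problem and gives the counterexample. Section 3 studies the restart limit, and Section 4 proves the classification. Section 5 contains concluding remarks, and some technical proofs are collected in Section 6.

We use the following notation.

- $W$ is a $d$-dimensional Brownian motion, $d\ge1$, with augmented natural filtration $(\mathcal F_s)$, and $T>0$ is fixed. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. The law of $\xi$ is $\mathbb P_\xi$.
- $\mathcal P_2(\mathbb R^n)$ carries the Wasserstein distance $\mathcal W_2$. We write $\bar\mu$ for the mean of $\mu$.
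- $H=L^2([0,1];\mathbb R^n)$, and $\mathcal L(x)$ is the law of $x\in H$ under Lebesgue measure. A function on $\mathcal P_2(\mathbb R^n)$ is identified with its lift to $H$. We put $w(x)=1+|x|^2$.
- $H_N\subset H$ is the finite-dimensional space of functions that are constant on the dyadic intervals of length $2^{-N}$.
- $U\subset\mathbb R^k$ is nonempty and compact, and $\mathcal U$ is the set of $U$-valued progressively measurable processes.
- We write $\theta=(y,z)\in\mathbb R^{1+d}$, $\Theta=(Y,Z)$ and $\alpha=(\mu,u)\in\mathsf A:=\mathcal P_2(\mathbb R^n)\times U$. The metric on $\mathsf A$ is $\mathsf d=\mathcal W_2+|\cdot|$.

## 2 Recursive Control Systems of McKean–Vlasov Type

We make two assumptions.

**(A1)** The maps $b,\sigma:\mathbb R^n\times\mathcal P_2(\mathbb R^n)\times U\to\mathbb R^n,\ \mathbb R^{n\times d}$ and $\Phi:\mathcal P_2(\mathbb R^n)\to\mathbb R$ are Lipschitz.

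**(A2)** The generator $f:\mathsf A\times\mathbb R^{1+d}\times\mathcal P_2(\mathbb R^{1+d})\to\mathbb R$ satisfies
$$|f(\alpha,\theta,\nu)-f(\alpha',\theta',\nu')|\le L\big(\mathsf d(\alpha,\alpha')+|\theta-\theta'|+\mathcal W_2(\nu,\nu')\big).$$

The functions $f$ and $\Phi$ are the averaged coefficients denoted by $f^0$ and $\Phi^0$ in [24].

Put $B(x,u)=b(x(\cdot),\mathcal L(x),u)\in H$, and define $\Sigma=(\Sigma_1,\dots,\Sigma_d)$ from the columns of $\sigma$ in the same way. For $u\in\mathcal U$, the state equation is the following equation in $H$:
$$dX_s=B(X_s,u_s)\,ds+\Sigma(X_s,u_s)\,dW_s,\qquad X_0=x. \tag{2.1}$$
The conditional law of the state is $\rho_s=\mathcal L(X_s)$. It depends on $x$ only through $\mu=\mathcal L(x)$; see [17]. The maps $B$ and $\Sigma_j$ are Lipschitz and send $H_N\times U$ into $H_N$, so each $H_N$ is invariant. Uniformly in $u$ and $s\le T$, we have the standard estimates
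$$\|X^x_s-X_s^{x'}\|\le e^{Cs}|x-x'|,\quad \|w(X^x_s)\|\le e^{Cs}w(x),\quad \|X^x_s-x\|_4\le C\sqrt s\,(1+|x|). \tag{2.2}$$

A *parameter process* is a progressively measurable, square integrable process $(\alpha_s)$ with values in $\mathsf A$. Given such a process, $\tau\le T$ and $\xi\in L^2(\mathcal F_\tau)$, the equation
$$Y_s=\xi+\int_s^\tau f(\alpha_r,\Theta_r,\mathbb P_{\Theta_r})\,dr-\int_s^\tau Z_r\,dW_r \tag{2.3}$$
has a unique square integrable solution [14, Theorem A.1]. We write $\mathbb G^{f,\alpha}_{s,\tau}[\xi]=Y_s$. By uniqueness,
$$\mathbb G^{f,\alpha}_{0,\tau}=\mathbb G^{f,\alpha}_{0,s}\circ\mathbb G^{f,\alpha}_{s,\tau}. \tag{2.4}$$
We split $f$ into a local part and an interaction:
$$g(\alpha,\theta)=f(\alpha,\theta,\delta_\theta),\qquad h=f-g. \tag{2.5}$$
The generator $g$ satisfies (A2) with constant $2L$, so all statements about $f$ also apply to $g$.

**Lemma 2.1.** *Let $\Theta$ solve (2.3) on $[t,\tau]$. Let $\Theta'$ be a square integrable solution of the same equation with terminal value $\xi'$ and with a square integrable process $e_r$ added to the generator. Put $\Delta=\|\xi-\xi'\|+\int_t^\tau\|e_r\|dr$. Then, with $C=C(L,T)$,*
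$$\|Y_t-Y'_t\|\le e^{C(\tau-t)}\Delta, \tag{2.6}$$
$$\Big\|Y_t-Y_t'-\mathbb E\Big[\xi-\xi'-\int_t^\tau e_r\,dr\,\Big|\,\mathcal F_t\Big]\Big\|\le C\sqrt{\tau-t}\;\Delta. \tag{2.7}$$

The next lemma contains a mean-field version of the representation formula of [4].

**Lemma 2.2.** *(i) For constant $\alpha\in\mathsf A$,*
$$\big\|\mathbb G^{f,\alpha}_{t,t+\varepsilon}[\xi]-\mathbb E[\xi|\mathcal F_t]\big\|\le C_\alpha\sqrt\varepsilon\,(1+\|\xi\|). \tag{2.8}$$
*(ii) Let $\beta,\eta,\gamma,\zeta$ be square integrable and $\mathcal F_t$-measurable, with values in $\mathsf A,\mathbb R,\mathbb R,\mathbb R^d$ respectively. If $\alpha_r=\beta$ on $(t,t+\varepsilon]$, then in $L^2$*
$$\mathbb G^{f,\alpha}_{t,t+\varepsilon}\big[\eta+\varepsilon\gamma+\zeta\cdot(W_{t+\varepsilon}-W_t)\big]=\eta+\varepsilon\gamma+\varepsilon f(\beta,\eta,\zeta,\mathbb P_{(\eta,\zeta)})+O(\varepsilon^{3/2}). \tag{2.9}$$
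*The remainder is uniform for data bounded in $L^2$.*

Both lemmas are proved in Section 6.

For a Lipschitz function $\Psi$ on $H$, or on some $H_N$, define
$$S^f_\tau\Psi(x)=\inf_{u\in\mathcal U}\mathbb G^{f,(\rho,u)}_{0,\tau}[\Psi(X_\tau)]. \tag{2.10}$$
We write $S_\tau$ when $f$ is understood. Since the coefficients are time-homogeneous, the problem started at time $t$, with controls driven by the later increments of $W$, has the value
$$\mathcal V^f(t,\mu)=S^f_{T-t}\Phi(\mu).$$
The DPP is the identity
$$\mathcal V^f(t,\cdot)=S^f_{s-t}\mathcal V^f(s,\cdot),\qquad 0\le t\le s\le T. \tag{2.11}$$

**Lemma 2.3.** *Let $\Psi,\Psi'$ be Lipschitz on $H$, or on $H_N$, and put $|\Psi|_w=\sup|\Psi|/w$. Then:*

1. *$\operatorname{Lip}(S_\tau\Psi)\le e^{C\tau}(\operatorname{Lip}\Psi+C\tau)$.*
2. *$|S_\tau\Psi-S_\tau\Psi'|_w\le e^{C\tau}|\Psi-\Psi'|_w$.*
3. *If $\Psi\le\Psi'$, then*
$$S_\tau\Psi(x)\le S_\tau\Psi'(x)+C\tau^{3/4}\sup_{u\in\mathcal U}\|(\Psi'-\Psi)(X^x_\tau)\|_4 .$$

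**Proof.** Assertions 1 and 2 follow from (2.2) and (2.6). For assertion 3, fix $u$ and put $\chi=(\Psi'-\Psi)(X_\tau)\ge0$. By (2.7) and the inequalities of Hölder and Young, the two costs satisfy
$$Y_0-Y_0'\le-\|\chi\|_1+C\sqrt\tau\,\|\chi\|_2\le-\|\chi\|_1+C\sqrt\tau\,\|\chi\|_1^{1/3}\|\chi\|_4^{2/3}\le C\tau^{3/4}\|\chi\|_4 .$$
Now take the infimum over $u$. $\square$

**Remark 2.4.** We use the following theorem of Peng [15, 16]; see also [6]. For a finite-dimensional controlled diffusion with Lipschitz data, a compact control set and a Lipschitz generator that involves no law, the value function satisfies the DPP. Thus $\mathcal V^g$ satisfies (2.11) on every $H_N$. By Lemma 2.3(1) and density, it does so on $H$.

**Example 2.5.** Let $n=d=1$, $b=0$, $\sigma=1$, $\Phi(\mu)=\bar\mu$ and
$$f(\nu)=\iint\max(y,y')\,\nu(d\theta)\,\nu(d\theta').$$
There is no control, and $g=y$. All the assumptions of [24, Theorem 3.6] hold, including its monotonicity condition, because
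$$f(\mathbb P_\Theta)-f(\mathbb P_{\Theta'})\le2\,\mathbb E(Y-Y')^+ .$$
For the terminal value $c(\bar\mu+W_\tau)+c'$ with $c\ge0$, the solution is $Y_s=cW_s+\lambda(s)$, where $-\lambda'=\lambda+c\sqrt{s/\pi}$. Hence
$$S_\tau(c\Phi+c')=e^\tau(c\Phi+c')+c\,\mathsf k(\tau),\qquad \mathsf k(\tau)=\int_0^\tau e^s\sqrt{s/\pi}\,ds. \tag{2.12}$$
The DPP would give $\mathsf k(2\tau)=2e^\tau\mathsf k(\tau)$. This is false for small $\tau$, since $\mathsf k(\tau)\sim\frac{2}{3\sqrt\pi}\tau^{3/2}$.

Moreover, $\mathcal V^f=e^{T-t}\bar\mu+\mathsf k(T-t)$ is smooth for $t<T$. On functions affine in $\bar\mu$, the HJB equation of [24] reads $\partial_tv+v=0$, and $\mathcal V^f$ does not satisfy it.

## 3 Hamilton–Jacobi–Bellman Equation

Let $x,p\in H$ and $y\in\mathbb R$, and let $Q$ be a bounded symmetric operator on $H$. Put
$$\theta_u=\big(y,(\langle p,\Sigma_j(x,u)\rangle)_{j\le d}\big),\qquad u\in U.$$
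For a probability measure $m$ on $U$, let $\theta_\#m$ be the image of $m$ under $u\mapsto\theta_u$, and set
$$\mathcal H_m(x,y,p,Q)=\int_U\Big[\langle p,B(x,u)\rangle+\frac12\sum_j\langle Q\Sigma_j,\Sigma_j\rangle(x,u)+f\big(\mathcal L(x),u,\theta_u,\theta_\#m\big)\Big]m(du).$$
Define $\mathcal H=\inf_m\mathcal H_m$ and $\mathcal H^0=\inf_{u\in U}\mathcal H_{\delta_u}$. We consider the two equations
$$-\partial_tv-\mathcal H(x,v,Dv,D^2v)=0,\qquad v(T,\cdot)=\Phi, \tag{3.1}$$
$$-\partial_tv-\mathcal H^0(x,v,Dv,D^2v)=0,\qquad v(T,\cdot)=\Phi. \tag{3.2}$$
Equation (3.2) is the lift of the HJB equation on the Wasserstein space in [24, Section 3]. It is also equation (3.1) for the generator $g$.

**Definition 3.1.** A continuous function $v$ on $[0,T]\times H$ is a *viscosity subsolution* of (3.1) if $v(T,\cdot)\le\Phi$ and
$$\partial_t\varphi+\mathcal H(x,v,D\varphi,D^2\varphi)\ge0$$
at every local maximum of $v-\varphi$ in $(0,T)\times H$, for every $\varphi\in C^{1,2}$. Supersolutions are defined with minima and the reverse inequalities. A solution is both a subsolution and a supersolution. The same definition is used on $H_N$.

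We denote by $\mathcal C$ the class of continuous functions that are Lipschitz in $x$, uniformly in $t$.

**Lemma 3.2.** *Assume (A1)–(A2).*

1. *On each $H_N$, equation (3.1) has at most one viscosity solution of class $\mathcal C$.*
2. *A function of class $\mathcal C$ is a viscosity solution on $H$ if and only if its restriction to every $H_N$ is one.*

The proof is in Section 6. The next lemma explains the appearance of mixed controls.

**Lemma 3.3.** *Assume (A1)–(A2). Let $\varphi\in C^3(H_N)$ have bounded derivatives of orders one to three, and let $K$ bound $|\varphi(0)|$, $|D\varphi|$ and $|D^2\varphi|$. Then*
$$|S_\tau\varphi-\varphi|_w\le C(1+K)\tau,$$
*and*
$$S_\tau\varphi(x)=\varphi(x)+\tau\,\mathcal H\big(x,\varphi(x),D\varphi(x),D^2\varphi(x)\big)+O(\tau^{3/2}).$$
*The remainder is uniform when $|x|$, $K$ and $\sup|D^3\varphi|$ stay bounded.*

**Proof.** Fix $u$, and put $Y'_r=\varphi(X_r)$ and $Z_r'=(\langle D\varphi,\Sigma_j\rangle(X_r,u_r))_j$. By Itô's formula, Lemma 2.1 applies with $\xi'=\xi$ and
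$$-e_r=\Big(\langle D\varphi,B\rangle+\frac12\sum_j\langle D^2\varphi\,\Sigma_j,\Sigma_j\rangle\Big)(X_r,u_r)+f(\rho_r,u_r,\Theta_r',\mathbb P_{\Theta_r'}).$$
Since $\|e_r\|\le C(1+K)w(x)$, the first assertion follows from (2.6).

By (2.2), replacing $X_r$ with $x$ throughout $e_r$ causes an error $O(\sqrt\tau)$ in $L^1$. After this replacement, $-\mathbb Ee_r$ is exactly $\mathcal H_m$ with $m=\mathbb P_{u_r}$. Thus (2.7) gives, uniformly in $u$,
$$Y_0=\varphi(x)+\int_0^\tau\mathcal H_{\mathbb P_{u_r}}\big(x,\varphi(x),D\varphi(x),D^2\varphi(x)\big)\,dr+O(\tau^{3/2}).$$
This proves the lower bound for $S_\tau\varphi(x)$. For the upper bound, let $\tau<1$ and fix $m$. For $r>\tau^2$, take $u_r$ to be a function of $W_{\tau^2}$ with law $m$. $\square$

For a partition $\Pi=\{0=t_0<\dots<t_M=T\}$ with mesh $|\Pi|$, define the *restarted value* by
$$V^\Pi(T,\cdot)=\Phi,\qquad V^\Pi(t_i,\cdot)=S^f_{t_{i+1}-t_i}V^\Pi(t_{i+1},\cdot),$$
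and interpolate linearly in time. If the DPP holds, then $V^\Pi=\mathcal V^f$ at the points of $\Pi$.

**Theorem 3.4.** *Assume (A1)–(A2). As $|\Pi|\to0$, the functions $V^\Pi$ converge uniformly on compact subsets of $[0,T]\times\mathcal P_2(\mathbb R^n)$. The limit $v$ is the unique viscosity solution of (3.1) in $\mathcal C$.*

**Proof.** We first work on a fixed $H_N$, and constants may depend on $N$.

*Step 1: compactness.* By Lemma 2.3(1), the functions $V^\Pi(t,\cdot)$ have a common Lipschitz constant on $H$.

Fix $i<j$ and put $\Psi=V^\Pi(t_j,\cdot)$. Let $\varphi$ be a mollification of $\Psi$ on $H_N$ at scale $\varepsilon\le1$, so that
$$|\varphi-\Psi|\le C\varepsilon,\qquad |D\varphi|\le C,\qquad |D^2\varphi|\le C/\varepsilon .$$
A telescoping sum, Lemma 2.3(2) and Lemma 3.3 give
$$|S_{\tau_1}\cdots S_{\tau_l}\varphi-\varphi|_w\le C\sum_{r\le l}|S_{\tau_r}\varphi-\varphi|_w\le C\big(1+|\Psi(0)|+\varepsilon^{-1}\big)\sum_{r\le l}\tau_r .$$
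Consequently,
$$|V^\Pi(t_i,\cdot)-\Psi|_w\le C\varepsilon+C\big(1+|\Psi(0)|+\varepsilon^{-1}\big)(t_j-t_i).$$
Taking $t_j=T$ and $\varepsilon=1$ bounds $V^\Pi(\cdot,0)$. Optimizing in $\varepsilon$ then gives
$$|V^\Pi(t_i,\cdot)-V^\Pi(t_j,\cdot)|_w\le C\sqrt{t_j-t_i}. \tag{3.3}$$
By the Arzelà–Ascoli theorem, any sequence with $|\Pi|\to0$ has a locally uniformly convergent subsequence. Its limit $v$ is of class $\mathcal C$ and satisfies $v(T,\cdot)=\Phi$. Moreover, $|V^\Pi|\le K\sqrt w$ for some $K$.

*Step 2: the viscosity property.* Let $\varphi$ be smooth, and let $v-\varphi$ have a strict local maximum, equal to zero, at $(t^*,x^*)\in(0,T)\times H_N$. Using a cutoff, we may assume that $\varphi=(K+1)\sqrt w$ outside a small neighbourhood of this point, and that the maximum is strict and global.

Let $c_\Pi$ be the maximum of $V^\Pi-\varphi$ on $\Pi\times H_N$, attained at $(t_i,x_\Pi)$. Along the subsequence, $c_\Pi\to0$ and $(t_i,x_\Pi)\to(t^*,x^*)$. Put
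$$\tau=t_{i+1}-t_i,\qquad \Psi=V^\Pi(t_{i+1},\cdot),\qquad \Psi'=\varphi(t_{i+1},\cdot)+c_\Pi .$$
Since $V^\Pi=\varphi+c_\Pi$ at $(t_i,x_\Pi)$, estimate (3.3) gives
$$0\le(\Psi'-\Psi)(x)\le C\big(\sqrt\tau+|x-x_\Pi|\big).$$
By (2.2), the error term in Lemma 2.3(3) is $O(\tau^{5/4})$. Hence, by Lemma 3.3,
$$\varphi(t_i,x_\Pi)+c_\Pi=S_\tau\Psi(x_\Pi)\le\Psi'(x_\Pi)+\tau\,\mathcal H(x_\Pi,\Psi',D\Psi',D^2\Psi')+O(\tau^{5/4}).$$
Dividing by $\tau$ and passing to the limit gives the subsolution inequality. At a minimum, use $-(K+1)\sqrt w$ and exchange the roles of $\Psi$ and $\Psi'$.

*Step 3: conclusion.* By Lemma 3.2(1), the whole family converges locally uniformly on each $[0,T]\times H_N$. The union of the $H_N$ is dense, and the functions $V^\Pi$ are uniformly Lipschitz for $\mathcal W_2$. This gives the stated convergence, with a limit in $\mathcal C$. Lemma 3.2 shows that the limit is the unique solution on $H$. $\square$

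**Corollary 3.5.** *Assume (A1)–(A2).*

1. *$\mathcal V^g$ is the unique viscosity solution of (3.2) in $\mathcal C$.*
2. *If $\sigma$ does not depend on $u$, then $V^\Pi\to\mathcal V^g$.*
3. *If $f$ depends on $\nu$ only through its $y$-marginal, then*
$$\max_i|V^\Pi(t_i,\cdot)-\mathcal V^g(t_i,\cdot)|_w\le C|\Pi|^{1/2},$$
*and the exponent $1/2$ cannot be improved.*

**Proof.** Assertion 1 is Theorem 3.4 for $g$, together with Remark 2.4. Under the hypothesis of assertion 2, $\theta_\#m$ is a Dirac mass independent of $m$. Then $\mathcal H_m$ is linear in $m$, so $\mathcal H=\mathcal H^0$.

For assertion 3, let $\Psi=\mathcal V^g(t_{i+1},\cdot)$ and $\tau=t_{i+1}-t_i$, and fix $u$. Let $\Theta'$ solve the BSDE with generator $g$ and terminal value $\Psi(X_\tau)$. Comparing it with the constant pair $(\Psi(x),0)$ in (2.6) gives
$$\|Y_r'-\Psi(x)\|\le C\sqrt\tau\,w(x).$$
The pair $\Theta'$ also solves the equation with generator $f$, up to an error $e_r$ with $|e_r|\le L\mathcal W_2(\delta_{Y'_r},\mathbb P_{Y_r'})$. Thus $\|e_r\|\le C\sqrt\tau\,w(x)$, and (2.6) yields
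$$|S^f_\tau\Psi-S^g_\tau\Psi|_w\le C\tau^{3/2}.$$
Sum these errors using Lemma 2.3(2).

In Example 2.5, formula (2.12) shows that for uniform partitions
$$V^\Pi(0,\cdot)-\mathcal V^g(0,\cdot)\ge\sum_i\mathsf k(t_{i+1}-t_i)\ge\frac{2T}{3\sqrt\pi}|\Pi|^{1/2}. \qquad\square$$

**Example 3.6.** The equations (3.1) and (3.2) can have different solutions. Take $n=d=1$, $U=\{-1,1\}$, $b=0$, $\sigma=u$, $\Phi(\mu)=\bar\mu$ and $f=|\int z\,\nu(d\theta)|$. Then $Z=u$, and the cost is $\bar\mu+\int_0^\tau|\mathbb Eu_s|\,ds$. The control $u_s=\operatorname{sign}W_s$ shows that $v=\mathcal V^f=\bar\mu$. On the other hand, $g=|z|$ and $\mathcal V^g=\bar\mu+T-t$.

## 4 Generators Satisfying the Dynamic Programming Principle

We can now state the main result.

**Theorem 4.1.** *Fix $n,d\ge1$, $T>0$ and $U$, and let $f$ satisfy (A2). The following are equivalent.*

*(a) The DPP (2.11) holds for all $b,\sigma,\Phi$ satisfying (A1).*

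*(b) For all such data, $\mathcal V^f$ is a viscosity solution of (3.2).*

*(c) One of the following holds:*

- *(I) $f$ does not depend on $\nu$.*
- *(II) There are a constant $a$ and Lipschitz functions $\ell,h$ such that*
$$f(\mu,u,y,z,\nu)=ay+\ell(\mu,u)+h(y,z,\nu),\qquad\int h(\theta,\nu)\,\nu(d\theta)=0\quad\text{for all }\nu.$$

*When these conditions hold, $\mathcal V^f=\mathcal V^g$ for all data.*

**Remark 4.2.** Class (II) contains $h(\theta,\nu)=\int\kappa(\theta,\theta')\nu(d\theta')$ for every antisymmetric Lipschitz kernel $\kappa$, for example $\tanh(y'-y)$. Such an interaction can change the process $Y$, but it does not change $Y_0$.

On the other hand, suppose that $g$ depends on $z$, or is not affine in $y$, or has a slope that varies with $(\mu,u)$. Then every genuine dependence on $\nu$, however small, destroys the DPP for some data.

The necessity of (c) will be deduced from the following property.

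**(P)** $S^f_\tau\Phi=S^g_\tau\Phi$ for all $\tau\le T$ and all data satisfying (A1) with $\sigma$ independent of $u$.

We first remove the forward equation from (P). Fix $\tau\in(0,T]$, $\Lambda>0$ and $\xi\in L^2(\mathcal F_\tau)$. Let $\rho$ and $\hat u$ be arbitrary square integrable progressively measurable processes, with values in $\mathcal P_2(\mathbb R^n)$ and $\mathbb R^k$ respectively. Define
$$\mathsf D(u)=\int_0^\tau|u_s-\hat u_s|\,ds,\qquad J^f(u)=\mathbb G^{f,(\rho,u)}_{0,\tau}\big[\xi+\Lambda\mathsf D(u)\big],$$
and define $J^g$ in the same way.

**Lemma 4.3.** *Under (P), $\inf_{\mathcal U}J^f=\inf_{\mathcal U}J^g$.*

The proof, given in Section 6, records the noise and the penalty in the positions of particles of small mass. We next remove the infimum. This needs some care, since no comparison theorem is available for $f$.

**Lemma 4.4.** *Under (P), for all $\tau\le T$, all parameter processes $\alpha$ and all $\xi\in L^2(\mathcal F_\tau)$,*
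$$\mathbb G^{f,\alpha}_{0,\tau}[\xi]=\mathbb G^{g,\alpha}_{0,\tau}[\xi]. \tag{4.1}$$
*Moreover, let $0<s<T$, and let $\beta,\eta,\zeta$ be square integrable and $\mathcal F_s$-measurable, with values in $\mathsf A,\mathbb R,\mathbb R^d$. Then, as $\varepsilon\downarrow0$,*
$$\mathbb G^{g,\alpha}_{0,s}\big[\eta+\varepsilon h(\beta,\eta,\zeta,\mathbb P_{(\eta,\zeta)})\big]=\mathbb G^{g,\alpha}_{0,s}[\eta]+O(\varepsilon^{3/2}). \tag{4.2}$$

**Proof.** *Step 1: an exact penalty for $g$.* Write $\alpha=(\rho,\hat u)$, so that $\hat u\in\mathcal U$. Take $\Lambda=e^{2LT}(1+Le^{2LT})$. The usual linearization of classical BSDEs [10] gives
$$J^g(u)-J^g(\hat u)=\mathbb E^{\mathbb Q}\Big[\Upsilon_\tau\Lambda\mathsf D(u)+\int_0^\tau\Upsilon_s\delta_s\,ds\Big].$$
Here $e^{-2LT}\le\Upsilon\le e^{2LT}$ and $|\delta_s|\le L|u_s-\hat u_s|$, and $\mathbb Q$ is obtained from $\mathbb P$ by a Girsanov drift bounded by $2L$. Both $\mathsf D(u)$ and $\mathbb E[d\mathbb P/d\mathbb Q]$ are bounded uniformly in $u$. The Cauchy–Schwarz inequality therefore gives $c>0$, independent of $u$, such that
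$$J^g(u)-J^g(\hat u)\ge\mathbb E^{\mathbb Q}\mathsf D(u)\ge c\,\big(\mathbb E\mathsf D(u)\big)^2. \tag{4.3}$$

*Step 2: proof of (4.1).* By Lemma 4.3 and (4.3),
$$\mathbb G^{g,\alpha}_{0,\tau}[\xi]=J^g(\hat u)=\inf J^g=\inf J^f\le J^f(\hat u)=\mathbb G^{f,\alpha}_{0,\tau}[\xi].$$
This inequality holds for all $\alpha$ and $\xi$. In particular, $J^g(u)\le J^f(u)$ for every $u$.

It follows that a minimizing sequence $(u^j)$ for $J^f$ is also minimizing for $J^g$. By (4.3) and boundedness, $u^j\to\hat u$ in $L^2(ds\otimes\mathbb P)$ and $\mathsf D(u^j)\to0$ in $L^2$. Lemma 2.1 now gives $\inf J^f=J^f(\hat u)$, which proves (4.1).

*Step 3: proof of (4.2).* Continue $\alpha$ by the value $\beta$ on $(s,s+\varepsilon]$, and put
$$\xi=\eta-\varepsilon g(\beta,\eta,\zeta)+\zeta\cdot(W_{s+\varepsilon}-W_s).$$
Use (2.4), and use (4.1) at the horizons $s$ and $s+\varepsilon$, to obtain
$$\mathbb G^{g,\alpha}_{0,s}\big[\mathbb G^{f,\alpha}_{s,s+\varepsilon}[\xi]\big]=\mathbb G^{f,\alpha}_{0,s+\varepsilon}[\xi]=\mathbb G^{g,\alpha}_{0,s+\varepsilon}[\xi]=\mathbb G^{g,\alpha}_{0,s}\big[\mathbb G^{g,\alpha}_{s,s+\varepsilon}[\xi]\big].$$
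By (2.9), the inner terms on the left and on the right are $\eta+\varepsilon h(\beta,\eta,\zeta,\mathbb P_{(\eta,\zeta)})$ and $\eta$, up to $O(\varepsilon^{3/2})$. Now apply (2.6). $\square$

Identity (4.2) says that the evaluation by $g$ is constant along the flow generated by $h$. If $h\ne0$, this produces two distinct lotteries with the same value. The following lemma shows how restrictive that is.

Let $\mathbb S=\{q\in(0,1)^N:\sum_i q_i=1\}$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^N$.

**Lemma 4.5.** *Let $g:\mathbb R^{1+d}\to\mathbb R$ be a Lipschitz generator, with backward semigroup $\mathbb G$. Let $\mathbf p\in\mathbb S$, and let $\mathbf y,\mathbf y'\in\mathbb R^N$ satisfy*
$$0<|\mathbf y'-\mathbf y|<\operatorname{dist}(\mathbf y,\mathbb R\mathbf 1).$$
*Suppose that*
$$\mathbb G_{0,s}\Big[\sum_iy_i1_{A_i}\Big]=\mathbb G_{0,s}\Big[\sum_iy'_i1_{A_i}\Big] \tag{4.4}$$
*for every $s\in(0,T)$ and every partition $(A_i)$ in $\mathcal F_s$ with $\mathbb P(A_i)=p_i$. Then there are constants $a,c$ such that $g(y,z)=ay+c$ for $\min_iy_i<y<\max_iy_i$ and all $z$.*

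**Proof.** *Step 1: partially resolved lotteries.* Let $q$ be $\mathcal F_s$-measurable, with values in $\mathbb S$ and mean $\mathbf p$. Using a uniform random variable built from $W_{s+\varepsilon}-W_s$, choose a partition in $\mathcal F_{s+\varepsilon}$ with $\mathbb P(A_i|\mathcal F_s)=q_i$. Apply (4.4) at time $s+\varepsilon$ and let $\varepsilon\to0$. By (2.4), (2.6) and (2.8),
$$\mathbb G_{0,s}[q\cdot\mathbf y]=\mathbb G_{0,s}[q\cdot\mathbf y']. \tag{4.5}$$

*Step 2: a relation for the generator.* Let $\Xi=\{\vartheta\in\mathbb R^{N\times d}:\vartheta^\top\mathbf 1=0\}$. Fix a finitely supported law on $\mathbb S\times\Xi$ whose first marginal has mean $\mathbf p$. Put $\delta=\varepsilon^3$, and let $(q,\vartheta)$ be $\mathcal F_\delta$-measurable with this law.

For a small constant $c_0>0$, put
$$\widetilde W=(W_{\delta+\varepsilon}-W_\delta)\,1_{\{|W_{\delta+\varepsilon}-W_\delta|\le c_0\}},\qquad \tilde q=q+\vartheta\widetilde W .$$
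Then $\tilde q\in\mathbb S$, and $\mathbb E\tilde q=\mathbf p$ by symmetry. The truncation changes the Brownian increment by $O(\varepsilon^{3/2})$ in $L^2$. Using (2.9) on $[\delta,\delta+\varepsilon]$ and (2.8) on $[0,\delta]$, we get
$$\mathbb G_{0,\delta+\varepsilon}[\tilde q\cdot\mathbf y]=\mathbf p\cdot\mathbf y+\varepsilon\,\mathbb E\,g(q\cdot\mathbf y,\vartheta^\top\mathbf y)+O(\varepsilon^{3/2}).$$
The same expansion holds for $\mathbf y'$. By (4.5), we conclude that $\mathbf p\cdot\mathbf y=\mathbf p\cdot\mathbf y'$ and
$$\mathbb E\,\psi(q,\vartheta)=0,\qquad\text{where }\ \psi(q,\vartheta)=g(q\cdot\mathbf y,\vartheta^\top\mathbf y)-g(q\cdot\mathbf y',\vartheta^\top\mathbf y'). \tag{4.6}$$

*Step 3: $\psi$ is affine in $q$ and independent of $\vartheta$.* Given $q_0\in\mathbb S$, choose $\lambda\in(0,1)$ and $q^*\in\mathbb S$ with $\lambda q_0+(1-\lambda)q^*=\mathbf p$. Take any finitely supported law of $(q,\vartheta)$ with $\mathbb Eq=q_0$, and mix it with the point mass at $(q^*,0)$. Then (4.6) gives
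$$\lambda\,\mathbb E\psi(q,\vartheta)=-(1-\lambda)\psi(q^*,0).$$
The right side does not depend on the chosen law. Hence $\mathbb E\psi(q,\vartheta)=\psi(q_0,0)$, which proves the claim.

*Step 4: conclusion.* As $q$ ranges over $\mathbb S$, the number $q\cdot\mathbf y$ ranges over $I=(\min y_i,\max y_i)$. There are two cases.

Suppose first that $\mathbf 1,\mathbf y,\mathbf y'$ are linearly independent. Choose $\mathbf v$ orthogonal to $\mathbf 1$ and $\mathbf y'$, with $\mathbf v\cdot\mathbf y=1$. For small $\lambda$,
$$\psi(q+\lambda\mathbf v,\mathbf vz^\top)=g(q\cdot\mathbf y+\lambda,z)-g(q\cdot\mathbf y',0).$$
By Step 3, this is affine in $\lambda$ and independent of $z$. So on $I\times\mathbb R^d$, the function $g$ is independent of $z$ and locally affine in $y$. It is therefore affine.

Otherwise, $\mathbf y'=y_*\mathbf 1+\kappa(\mathbf y-y_*\mathbf 1)$ with $y_*=\mathbf p\cdot\mathbf y$. The assumption on $|\mathbf y'-\mathbf y|$ gives $\kappa\in(0,2)\setminus\{1\}$. Put $G(r,z)=g(y_*+r,z)$. Step 3 provides a constant $c_1$ such that
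$$G(r,z)-G(\kappa r,\kappa z)=c_1r,\qquad r\in I-y_*,\ z\in\mathbb R^d .$$
If $\kappa>1$, applying this at $(r,z)/\kappa$ gives an identity of the same form with $1/\kappa$. We may thus assume $\kappa<1$. Iterating and using continuity at the origin, we obtain
$$G(r,z)=G(0,0)+\frac{c_1r}{1-\kappa}. \qquad\square$$

**Proof of Theorem 4.1.**

*Step 1: (c) implies (a) and (b).* In case (I), $f=g$. In case (II), taking $\nu=\delta_\theta$ shows that $g=ay+\ell$. Since $\mathbb Eh(\Theta_s,\mathbb P_{\Theta_s})=0$, taking expectations in (2.3) gives
$$\mathbb G^{f,\alpha}_{0,\tau}[\xi]=\mathbb E\Big[e^{a\tau}\xi+\int_0^\tau e^{as}\ell(\alpha_s)\,ds\Big]=\mathbb G^{g,\alpha}_{0,\tau}[\xi].$$
In both cases $S^f=S^g$. Assertions (a) and (b) follow from Remark 2.4 and Corollary 3.5(1).

*Step 2: each of (a) and (b) implies (P).* Under (a), $V^\Pi=\mathcal V^f$ on $\Pi$. Apply Corollary 3.5(2) along partitions containing $T-\tau$. Under (b), $\mathcal V^f$ is continuous, so it belongs to $\mathcal C$ by Lemma 2.3(1). Apply Corollary 3.5(1).

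From now on, assume that (P) holds and that (I) fails. Thus the function $h$ in (2.5) satisfies $h(\beta_0,\theta_0,\nu_0)\ne0$ at some point.

*Step 3: $g$ is affine in $y$ and independent of $z$.* Fix $R>0$. Approximate $\nu_0$ by a finitely supported measure, and add atoms of small mass. By continuity, we obtain $\nu=\sum_{i\le N}p_i\delta_{(y_i,z_i)}$, with $\mathbf p\in\mathbb S$, such that
$$(y_1,z_1)=\theta_0,\qquad h(\beta_0,\theta_0,\nu)\ne0,\qquad \min y_i<-R,\qquad\max y_i>R .$$
Consider the Lipschitz differential equation
$$\dot y_i(\lambda)=h\Big(\beta_0,\,y_i(\lambda),z_i,\ \sum_jp_j\delta_{(y_j(\lambda),z_j)}\Big),\qquad\mathbf y(0)=\mathbf y.$$
Its initial velocity is nonzero. Hence $\mathbf y'=\mathbf y(\lambda_0)$ satisfies $0<|\mathbf y'-\mathbf y|<\operatorname{dist}(\mathbf y,\mathbb R\mathbf 1)$ for small $\lambda_0>0$.

Now fix a constant $\alpha\in\mathsf A$, a time $s\in(0,T)$, and a partition in $\mathcal F_s$ with $\mathbb P(A_i)=p_i$. Apply (4.2) with $\beta=\beta_0$, $\eta=\sum_i y_i(\lambda)1_{A_i}$ and $\zeta=\sum_i z_i1_{A_i}$. It shows that the locally Lipschitz function
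$$\lambda\mapsto\mathbb G^{g,\alpha}_{0,s}\Big[\sum_iy_i(\lambda)1_{A_i}\Big]$$
has zero right derivative everywhere. This function is therefore constant.

The vector $\mathbf y'$ does not depend on $s$ or on the partition, so Lemma 4.5 applies to $g(\alpha,\cdot)$. Letting $R\to\infty$, we conclude that
$$g(\alpha,y,z)=a(\alpha)y+\ell(\alpha)\qquad\text{for all }\alpha,y,z .$$
The functions $a$ and $\ell$ are Lipschitz, and $a$ is bounded.

*Step 4: the structure of $h$ and $a$.* The BSDE with generator $g$ is now linear, so (4.2) becomes
$$\mathbb E\Big[\exp\Big(\int_0^sa(\alpha_r)\,dr\Big)\,h(\beta,\Theta,\mathbb P_\Theta)\Big]=0. \tag{4.7}$$
This holds for every parameter process $\alpha$ and all square integrable $\mathcal F_s$-measurable $\beta$ and $\Theta$. We use it three times.

First, constant $\alpha$ and $\beta$ give $\int h(\beta,\theta,\nu)\nu(d\theta)=0$ for every $\beta$ and $\nu$.

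Second, let $\theta$ be an atom of $\nu=\mathbb P_\Theta$. Keep $\alpha$ constant, and take $\beta=\beta_1$ on $\{\Theta=\theta\}$ and $\beta=\beta_2$ elsewhere. Subtracting the identity for the constant $\beta_2$ gives $h(\beta_1,\theta,\nu)=h(\beta_2,\theta,\nu)$. Pairs $(\theta,\nu)$ of this kind are dense, so $h$ does not depend on its first argument.

Third, choose $\nu$ with an atom $\theta$ such that $h(\theta,\nu)\ne0$, and let $\Theta$ be $\mathcal F_{s/2}$-measurable with law $\nu$. Take $\alpha_r=\alpha_1$ on $(s/2,s]\times\{\Theta=\theta\}$ and $\alpha_r=\alpha_2$ elsewhere. Since $h(\Theta,\nu)$ has mean zero, (4.7) reduces to
$$\big(e^{s(a(\alpha_1)-a(\alpha_2))/2}-1\big)\,\nu(\{\theta\})\,h(\theta,\nu)=0 .$$
Thus $a$ is constant, and (II) holds. $\square$

## 5 Concluding Remark

In this model, the DPP on $\mathcal P_2(\mathbb R^n)$ holds for all data only when the law of $(Y,Z)$ has no effect on the cost. For the other generators, the HJB equation retains a precise meaning: in the form (3.1), it gives the limit of the values obtained by restarting more and more often.

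Theorem 4.1 concerns validity for all data. A particular problem can satisfy the DPP with a generator outside (I) and (II), as in Example 3.6. We have not treated idiosyncratic noise, under which the spaces $H_N$ are no longer invariant. Nor have we treated quadratic generators, for which (2.8) fails and the results of [3] suggest that nonlinear certainty equivalents enter the classification.

## 6 Appendix: Technical Lemmas

### 6.1 Proofs of Lemmas 2.1 and 2.2

Put $\hat\Theta=\Theta-\Theta'$ and $\phi(s)=\|\hat Y_s\|^2$. Since $\mathcal W_2(\mathbb P_{\Theta_s},\mathbb P_{\Theta'_s})\le\|\hat\Theta_s\|$, the two values of $f$ differ by at most $2L\|\hat\Theta_s\|$ in $L^2$. Itô's formula and Young's inequality give, for almost every $s$,
$$-\phi'(s)+\tfrac12\|\hat Z_s\|^2\le C\phi(s)+2\sqrt{\phi(s)}\,\|e_s\|.$$
Apply Gronwall's lemma to $\sqrt{\phi+\varepsilon}$ and let $\varepsilon\to0$. This yields $\sqrt{\phi(s)}\le e^{C(\tau-s)}\Delta$, and hence (2.6).

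Integrating the differential inequality gives $\int_t^\tau\|\hat Z_s\|^2ds\le C\Delta^2$. Therefore
$$\int_t^\tau\|\hat\Theta_s\|\,ds\le C\sqrt{\tau-t}\,\Delta .$$
Taking conditional expectations in the equation for $\hat Y_t$ proves (2.7).

For (2.8), use $Y'_r=\mathbb E[\xi|\mathcal F_r]$ and its martingale integrand $Z'$. Then $e_r=-f(\alpha,\Theta'_r,\mathbb P_{\Theta'_r})$, and $\int_t^{t+\varepsilon}\|e_r\|dr\le C_\alpha\sqrt\varepsilon(1+\|\xi\|)$.

For (2.9), put $f_0=f(\beta,\eta,\zeta,\mathbb P_{(\eta,\zeta)})$ and use
$$Y_r'=\eta+\varepsilon\gamma+(t+\varepsilon-r)f_0+\zeta\cdot(W_r-W_t),\qquad Z'_r=\zeta.$$
Then $\|e_r\|\le2L\|Y_r'-\eta\|=O(\sqrt\varepsilon)$. In both cases, (2.6) completes the proof. $\square$

### 6.2 Proof of Lemma 3.2

We have $\mathcal W_2(\theta_\#m,\theta'_\#m)\le\sup_u|\theta_u-\theta'_u|$. Hence $\mathcal H$ is continuous, and
$$|\mathcal H(x,y,p,Q)-\mathcal H(x,y',p',Q')|\le C\big(|y-y'|+(1+|x|)|p-p'|+w(x)|Q-Q'|\big). \tag{6.1}$$
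Also, if $\langle Q\xi,\xi\rangle-\langle Q'\xi',\xi'\rangle\le3\kappa|\xi-\xi'|^2$ for all $\xi,\xi'$, then
$$\mathcal H(x,y,p,Q)-\mathcal H(x',y,p,Q')\le C(1+|p|)|x-x'|+C\kappa|x-x'|^2. \tag{6.2}$$

*Proof of assertion 1.* Let $v_1,v_2$ be two solutions of class $\mathcal C$ on $H_N$. Multiplying them by $e^{\lambda t}$ with $\lambda$ large, we may assume that the Hamiltonian is nonincreasing in $y$. It then depends on $t$, but (6.1) and (6.2) persist.

Suppose that $v_1>v_2$ somewhere. Put $\varepsilon_t=\varepsilon e^{M(T-t)}$ and maximize
$$v_1(t,x)-v_2(t,x')-\frac\kappa2|x-x'|^2-\varepsilon_t\big(w(x)+w(x')\big)-\frac\varepsilon t .$$
For fixed $M$ and small $\varepsilon$, the maximum is bounded below by a positive constant independent of $\kappa$. The maximizers stay bounded. So does $p=\kappa(x-x')$, by the Lipschitz property. In particular, $0<t<T$ for large $\kappa$.

The parabolic theorem on sums [8, Theorem 8.3] provides $Q,Q'$ as in (6.2) such that
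$$M\varepsilon_t\big(w(x)+w(x')\big)+\frac{\varepsilon}{t^2}\le\mathcal H(x,v_1,p+2\varepsilon_tx,Q+2\varepsilon_tI)-\mathcal H(x',v_2,p-2\varepsilon_tx',Q'-2\varepsilon_tI).$$
Since $v_1(t,x)>v_2(t,x')$, estimates (6.1) and (6.2) bound the right side by
$$C\varepsilon_t\big(w(x)+w(x')\big)+o(1)\qquad\text{as }\kappa\to\infty,$$
with $C$ independent of $M$ and $\varepsilon$. Choosing $M\ge C$ gives a contradiction.

*Proof of assertion 2.* We treat subsolutions; supersolutions are symmetric. Let $P_N$ be the orthogonal projection onto $H_N$. For $x\in H_N$, the Hamiltonian depends on $(p,Q)$ only through $(P_Np,P_NQP_N)$.

Suppose that all restrictions of $v$ are subsolutions, and let $v-\varphi$ have a local maximum at $(t^*,x^*)\in(0,T)\times H$. Add $|t-t^*|^2+|x-x^*|^4$ to $\varphi$. Maximize $v-\varphi$ over the intersection of $\mathbb R\times H_N$ with a small closed ball centred at $(t^*,x^*)$. Comparison with $(t^*,P_Nx^*)$ shows that the maximizers converge to $(t^*,x^*)$ as $N\to\infty$. The subsolution inequality passes to the limit by continuity.

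Conversely, let $v$ be a subsolution on $H$, and let $v-\varphi$ have a strict local maximum at $(t^*,x^*)$ on $(0,T)\times H_N$. Put $P^\perp=I-P_N$. We use Stegall's principle [19]: on a closed ball of a Hilbert space, a bounded continuous function attains its maximum after the addition of a suitable linear functional of arbitrarily small norm. Thus, for some linear $l_\varepsilon$ of norm at most $\varepsilon$, the function
$$v(t,x)-\varphi(t,P_Nx)-\varepsilon^{-1}|P^\perp x|^2+l_\varepsilon(t,x)$$
attains its maximum on a fixed small ball centred at $(t^*,x^*)$, at a point $(t_\varepsilon,x_\varepsilon)$.

Comparison with $(t_\varepsilon,P_Nx_\varepsilon)$ gives $|P^\perp x_\varepsilon|\le C\varepsilon$. Comparison with $(t^*,x^*)$ then gives $(t_\varepsilon,x_\varepsilon)\to(t^*,x^*)$. Since $B$ and $\Sigma_j$ are Lipschitz and preserve $H_N$,
$$|P^\perp B(x,u)|+|P^\perp\Sigma_j(x,u)|\le C|P^\perp x| .$$
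The derivatives of the penalty therefore change $\mathcal H$ by $O(\varepsilon^{-1}|P^\perp x_\varepsilon|^2)=O(\varepsilon)$. Let $\varepsilon\to0$. $\square$

### 6.3 Proof of Lemma 4.3

By Lemma 2.1, both infima are continuous in $(\rho,\hat u,\xi)$ for the natural $L^2$ distances. It suffices to treat a dense class of triples.

*Step 1: a dense class.* Given smooth functions $\phi_1,\dots,\phi_l:[0,\tau]\to\mathbb R^d$, put
$$R_s=(s,A^1_s,\dots,A^l_s),\qquad A^j_s=\arctan\int_0^s\phi_j\cdot dW .$$
This process takes values in the box $K=[0,\tau]\times[-\pi/2,\pi/2]^l$. It solves an SDE with smooth coefficients, since
$$dA^j=\cos^2\!A^j\;\phi_j\cdot dW-\sin A^j\cos^3\!A^j\,|\phi_j|^2\,ds .$$
We claim that triples of the form
$$\rho_s=\frac1N\sum_{i=1}^N\delta_{\gamma_i(R_s)},\qquad\hat u_s=\hat\gamma(R_s),\qquad\xi=\chi(R_\tau) \tag{6.3}$$
are dense. Here $\gamma_i,\hat\gamma,\chi$ are smooth on $K$, and the first coordinates of $\gamma_1,\dots,\gamma_N$ are strictly increasing in $i$ at every point of $K$.

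To see this, approximate $(\rho,\hat u)$ by a process with finitely many values, equal on each interval $(s_j,s_{j+1}]$ of a time grid to an $\mathcal F_{s_j}$-measurable variable. The measures can be chosen uniform on $N$ points with distinct first coordinates, with a common $N$. Listing the points in increasing order identifies these measures with elements of a compact convex set of strictly ordered configurations.

By martingale convergence and smoothing, an $\mathcal F_{s_j}$-measurable variable with values in a compact convex set is an $L^2$ limit of smooth functions with values in that set. Their arguments are finitely many variables $A^i_\tau$, with $\phi_i$ supported in $[0,s_j]$. For $s\ge s_j$, these variables are coordinates of $R_s$. A smooth partition of unity in time joins the pieces and, by convexity, preserves the ordering. Finally, approximate $\xi$ by a bounded variable and treat it in the same way. This proves the claim.

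*Step 2: realization by a McKean–Vlasov system.* Fix a triple (6.3), and adjoin to $R$ the coordinate $\int_0^s|u_r-\hat\gamma(R_r)|\,dr$. The enlarged process $\widetilde R$ starts at $0$ and stays in a compact box $\widetilde K\subset\mathbb R^{l+2}$. Its drift is Lipschitz in the state and the control, and its diffusion coefficient is smooth and independent of the control.

Let $\mathbf e$ be the first basis vector of $\mathbb R^n$. For $r\in\widetilde K$, put
$$x_i(r)=\gamma_i(r)\quad(i\le N),\qquad x_{N+j}(r)=(jM+r_j)\,\mathbf e\quad(j\le l+2),$$
where $\gamma_i$ ignores the last coordinate. Choose $M$ so large that the range of each $x_{N+j}$ is disjoint from the ranges of all the other $x_i$. For $0<\varepsilon<1$, define
$$\Gamma_\varepsilon(r)=\frac{1-\varepsilon}N\sum_{i\le N}\delta_{x_i(r)}+\frac\varepsilon{l+2}\sum_{j\le l+2}\delta_{x_{N+j}(r)} .$$
Each $r_j$ is the integral of a fixed Lipschitz function against $\Gamma_\varepsilon(r)$. Hence
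$$|r-r'|\le C_\varepsilon\,\mathcal W_2\big(\Gamma_\varepsilon(r),\Gamma_\varepsilon(r')\big). \tag{6.4}$$

By Itô's formula,
$$dx_i(\widetilde R_s)=b_i(\widetilde R_s,u_s)\,ds+\sigma_i(\widetilde R_s)\,dW_s,$$
with $b_i,\sigma_i$ bounded and Lipschitz. Set
$$b\big(x_i(r),\Gamma_\varepsilon(r),u\big)=b_i(r,u),\qquad\sigma\big(x_i(r),\Gamma_\varepsilon(r)\big)=\sigma_i(r),\qquad\Phi\big(\Gamma_\varepsilon(r)\big)=\chi(r)+\Lambda r_{l+2}.$$
These functions are well defined and Lipschitz on their domains. For equal indices this follows from (6.4). For $i\ne i'$, we use in addition that $|x_i(r)-x_{i'}(r')|+|r-r'|$ is bounded away from zero, by compactness.

Extend the functions componentwise by McShane's theorem. The resulting data satisfy (A1), and $\sigma$ does not depend on $u$. By uniqueness in (2.1), the conditional law started from $\mu=\Gamma_\varepsilon(0)$ equals $\Gamma_\varepsilon(\widetilde R_s)$ on $[0,\tau]$, for every control. The terminal cost is exactly $\xi+\Lambda\mathsf D(u)$.

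*Step 3: conclusion.* We have $\mathcal W_2(\Gamma_\varepsilon(\widetilde R_s),\rho_s)\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$ and $u$. The constant in Lemma 2.1 does not involve $b$, $\sigma$ or $\Phi$. Therefore
$$\big|S^f_\tau\Phi(\mu)-\inf J^f\big|+\big|S^g_\tau\Phi(\mu)-\inf J^g\big|\le C\sqrt\varepsilon .$$
By (P), $S^f_\tau\Phi(\mu)=S^g_\tau\Phi(\mu)$. Letting $\varepsilon\to0$ completes the proof. $\square$

## References

[1] G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.* 4 (1991), 271–283.

[2] A. Basti and F. Camilli, Convergence of nonmonotone schemes to viscosity solutions via local comparison, arXiv:2611.29522.

[3] Z. Bensaid, R. Dumitrescu, A. Matoussi and W. Sabbagh, Law-invariant BSDEs and dynamic risk measures: new characterizations, arXiv:2604.11382.

[4] P. Briand, F. Coquet, Y. Hu, J. Mémin and S. Peng, A converse comparison theorem for BSDEs and related properties of $g$-expectation, *Electron. Commun. Probab.* 5 (2000), 101–117.

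[5] R. Buckdahn, B. Djehiche, J. Li and S. Peng, Mean-field backward stochastic differential equations: a limit approach, *Ann. Probab.* 37 (2009), 1524–1565.

[6] R. Buckdahn and J. Li, Stochastic differential games and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations, *SIAM J. Control Optim.* 47 (2008), 444–475.

[7] R. Buckdahn, J. Li and S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, *Stochastic Process. Appl.* 119 (2009), 3133–3154.

[8] M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* 27 (1992), 1–67.

[9] M. F. Djete, D. Possamaï and X. Tan, McKean–Vlasov optimal control: the dynamic programming principle, *Ann. Probab.* 50 (2022), 791–833.

[10] N. El Karoui, S. Peng and M.-C. Quenez, Backward stochastic differential equations in finance, *Math. Finance* 7 (1997), 1–71.

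[11] W. Gangbo, S. Mayorga and A. Święch, Finite dimensional approximations of Hamilton–Jacobi–Bellman equations in spaces of probability measures, *SIAM J. Math. Anal.* 53 (2021), 1320–1356.

[12] Z. Huang, Optimal control of mean-field FBSDEs and classical solutions of the related generalized HJB equations, arXiv:2610.18015.

[13] M. Kupper and W. Schachermayer, Representation results for law invariant time consistent functions, *Math. Financ. Econ.* 2 (2009), 189–210.

[14] J. Li, Mean-field forward and backward SDEs with jumps and associated nonlocal quasi-linear integral-PDEs, *Stochastic Process. Appl.* 128 (2018), 3118–3180.

[15] S. Peng, A generalized dynamic programming principle and Hamilton–Jacobi–Bellman equation, *Stochastics Stochastics Rep.* 38 (1992), 119–134.

[16] S. Peng, BSDE and stochastic optimizations, in J. Yan, S. Peng, S. Fang and L. Wu, *Topics in Stochastic Analysis*, Science Press, Beijing, 1997 (in Chinese).

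[17] H. Pham and X. Wei, Dynamic programming for optimal control of stochastic McKean–Vlasov dynamics, *SIAM J. Control Optim.* 55 (2017), 1069–1101.

[18] X. Shi, S. Fan and L. Jiang, Converse comparison of $g$-expectations and uniqueness of generators of BSDEs: a novel approach and some sharp results, arXiv:2611.34304.

[19] C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* 236 (1978), 171–176.

[20] A. Święch and L. Wessels, Finite dimensional projections of HJB equations in the Wasserstein space, arXiv:2408.07688.

[21] H. Wang, J. Yong and C. Zhou, Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions, *J. Math. Pures Appl.* 190 (2024).

[22] X. Warin, Some non monotone schemes for Hamilton–Jacobi–Bellman equations, arXiv:1312.5052.

[23] J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, *Math. Control Relat. Fields* 2 (2012), 271–329.

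[24] L. Zhang, Stochastic recursive optimal control of McKean-Vlasov type: a viscosity solution approach, arXiv:2307.00983.
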